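# Logarithmic Regret at Typical Budgets for Online Weakly DR-Submodular Plus Strongly Concave Optimization Under Stochastic Cumulative Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study online maximization under cumulative budgets proportional to the horizon $T$. The utilities form an arbitrary Lipschitz sequence fixed in advance. Each is the sum of a monotone $\rho$-weakly diminishing-returns (DR) submodular function and a strongly concave function. The costs are i.i.d. Lipschitz convex functions of unknown distribution, observed after each action. We give an algorithm that never exceeds the budget and competes with a $1-\mathrm e^{-\rho}$ fraction of the first term plus all of the second. Its expected regret is $O(\sqrt T)$ at every budget and $O(\log T)$ on average over any fixed range of budget rates, without smoothness or nondegeneracy assumptions. For smooth utilities and linear costs on a polytope, it is $O(\log T)$ at every budget rate outside an explicit null set. Both rates are optimal in general, and our bound on the fraction of difficult budgets is tight up to a logarithmic factor.

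**Key words:** online maximization; weakly DR-submodular; stochastic constraints; logarithmic regret; smoothed analysis

## 1 Introduction

An online learner picks $x_t\in\mathcal X$ at each round $t\in[T]$ and only then sees the utility $U_t$. Its regret is

$$\max_{x\in\mathcal X}\sum_{t=1}^TU_t(x)-\sum_{t=1}^TU_t(x_t).$$

The optimal regret is of order $\sqrt T$ for concave utilities and $\log T$ for strongly concave ones [1, 2].

Many utilities are not concave, and then the benchmark is discounted. For monotone $\rho$-weakly DR-submodular functions, the factor $1-\mathrm e^{-\rho}$ is attainable [3] and cannot be improved by a constant with polynomially many queries [4]. A concave summand need not be discounted [5].

When actions consume resources, the learner must also respect

$$\sum_{t=1}^Tc_t(x_t)\preceq B,$$

where the costs $c_t$ are i.i.d. with an unknown distribution. Feng et al. [6] studied this problem for weakly DR-submodular plus concave utilities. For $B$ proportional to $T$, they state $O(T^{3/4})$ bounds on expected regret and expected violation. Bounds of order $\sqrt T$, up to logarithms, are known for DR-submodular utilities [7] and concave utilities [8]; see also Ref. [9]. For strongly concave utilities, Refs. [10, 11] obtain logarithmic regret with violation $O(\sqrt{T\log T})$, against comparators that satisfy the constraint in every round. Logarithmic regret under hard budgets is known in revenue management, where the rewards follow a fixed stochastic model [12–14].

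This leaves open whether a stochastic budget must cost about $\sqrt T$ when the utilities are adversarial but strongly curved. We show that it does so only at a vanishing fraction of budgets. Suppose that the concave term is strongly concave, the utilities are fixed in advance, and the budget rate $b=B/T$ is bounded away from zero. One algorithm, which never overspends, has the following guarantees.

- For every instance, its expected regret is $O(\sqrt T)$ at every $b$. The positive part of that regret averages to $O(\log T)$ over any fixed range of $b$. Hence the regret exceeds $R$ on only an $O((\log T)/R)$ fraction of that range (Theorem 1). For linear costs the bounds do not depend on the dimension.
- For smooth utilities and linear costs on a polytope, its expected regret is $O(\log T)$ at every $b$ outside a null set that does not depend on the utilities. With one resource, this set consists of the mean costs of the vertices (Theorem 2).

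Theorem 3 gives the lower bounds. It also shows that no guarantee uniform over all instances can make both expected regret and expected violation $o(\sqrt{T/\log T})$. To our knowledge, the logarithmic bounds are new even when the submodular term is absent.

The algorithm combines familiar parts: the boosted gradient [3], restarts from epoch averages [2], estimation on doubling epochs [15], and re-spreading of the remaining budget [12, 16]. Averaging over budgets was proposed for offline approximation ratios by Rubinstein and Zhao [17]. The $\sqrt T$ loss at a degenerate budget is classical in revenue management [16].

The analysis has two new steps. First, optimizing against estimated costs favors actions whose cost is underestimated, which causes systematic overspending. We charge this bias to a negative quadratic term in the regret, in the spirit of offset complexities [18]. No stability of the nonconcave dynamics is needed, and only a mean-zero perturbation of $b$ remains. Second, a mean-zero perturbation is costly only near a kink of a concave value function. The relevant value function itself moves with $b$, but we prove that the total size of the kinks it meets is bounded.

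## 2 Preliminary

We write $x\preceq y$ for the coordinatewise order, $x\vee y$ for the coordinatewise maximum, and $\mathcal P_S$ for Euclidean projection onto $S$. The all-ones vector is $\mathbf 1$ and the $i$-th unit vector is $\mathbf 1_i$. We set $[a]_+=\max\{a,0\}$, and $\pi(q)=\max\{0,q_1,\dots,q_m\}$ for $q\in\mathbb R^m$. The notation $a\lesssim a'$ means $a\le Aa'$ for an absolute constant $A$.

A continuously differentiable function $f$ on a box is monotone and $\rho$-weakly DR-submodular, where $0<\rho\le1$, if $\nabla f(x)\succeq\rho\nabla f(y)\succeq0$ whenever $x\preceq y$. We put $\alpha=1-\mathrm e^{-\rho}$.

For a concave $g:\mathbb R\to\mathbb R$, let $\mu_g=-g''$, a nonnegative measure. The second difference of $g$ is

$$\delta_\tau g(s):=2g(s)-g(s-\tau)-g(s+\tau)=\int[\tau-|s'-s|]_+\,\mu_g(\mathrm ds').$$

It is nonnegative and nondecreasing in $\tau$. If $g$ is nondecreasing and $\Lambda$-Lipschitz, then $\mu_g$ has mass at most $\Lambda$, and the integral formula gives

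$$\delta_\tau g\le\Lambda\tau,\qquad \int_{\mathbb R}\delta_\tau g(s)\,\mathrm ds\le\Lambda\tau^2,\qquad \delta_{\tau/2}\,g(s+\tau/2)\le\delta_\tau g(s+\tau).\tag{1}$$

## 3 Problem Model

There are $T\ge2$ rounds and $m$ resources, with known budget $B=Tb\in\mathbb R^m_{>0}$. At round $t$ the learner plays $x_t\in\mathcal X$, earns $U_t(x_t)=f_t(x_t)+\theta_t(x_t)$, and spends $c_t(x_t)$. It then observes the function $c_t$ and may query gradients of $f_t$ and $\theta_t$. The unit bounds below are a choice of scale.

**Assumption 1** (1) The set $\mathcal X\subseteq\mathbb R^n_+$ is compact and convex, contains $0$, and has diameter at most $1$.

(2) The utilities are fixed before the first round. Each $f_t$ is nonnegative, monotone and $\rho$-weakly DR-submodular on a box containing $\mathcal X$, with $\|\nabla f_t\|\le1$ on $\mathcal X$. For some $\sigma\in(0,1]$, each $\theta_t$ has supergradients $\nabla\theta_t(x)$ of norm at most $1$ such that

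$$\theta_t(y)\le\theta_t(x)+\langle\nabla\theta_t(x),y-x\rangle-\frac\sigma2\|y-x\|^2,\qquad\forall x,y\in\mathcal X.$$

(3) The functions $c_t:\mathcal X\to\mathbb R^m_+$ are i.i.d., with unknown distribution and mean $c$. Their components are convex, $1$-Lipschitz and zero at $0$.

The function $\theta_t$ need not be monotone or differentiable. We call the costs *linear* if each component is an inner product with a vector of norm at most $1$. Set $\nu=m$ for linear costs and $\nu=mn$ otherwise.

**Observation 1** Each $U_t$ is $2$-Lipschitz on $\mathcal X$. Moreover, $0\preceq c_t(x)\preceq\mathbf 1$, and $c_t(\lambda x)\preceq\lambda c_t(x)$ for $\lambda\in[0,1]$.

**Definition 1** (1) The expected regret at budget rate $b$ is

$$\mathcal R_T(b):=\max_{y\in\mathcal X:\ c(y)\preceq b}\ \sum_{t=1}^T\big(\alpha f_t(y)+\theta_t(y)\big)-\mathbb E\sum_{t=1}^TU_t(x_t).$$

(2) The expected violation is $\mathcal C_T:=\mathbb E\sum_tc(x_t)-B$. An algorithm is *budget-feasible* if $\sum_tc_t(x_t)\preceq B$ on every realization.

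Budget feasibility implies $\mathcal C_T\preceq0$. When $\theta_t\ge0$, our benchmark is at least that of Ref. [6], which discounts both terms.

## 4 Proposed Algorithm

Time is divided into epochs $I_1,\dots,I_K$. If $t_k$ rounds precede epoch $k$ and $r_k=T-t_k$ remain, its length is

$$n_k=\max\{1,\min\{t_k,\lfloor r_k/2\rfloor\}\}.$$

**Algorithm 1** Boosted gradient ascent with re-estimated budgets

**Input:** $\mathcal X$, $T$, $B$, $\rho$ and $\sigma$.

**Output:** Actions $\{x_t\}_{t\in[T]}$.

1. Play $x_1=z_1=0$ and observe $c_1$. This is epoch 1.
2. **For** $k=2,\dots,K$:
   - Set $\tilde c_k=\frac1{t_k}\sum_{t\le t_k}c_t$ and $b^{(k)}=\frac1{r_k}\big(B-\sum_{t\le t_k}c_t(x_t)\big)$.
   - Set $\mathcal X_k=\{x\in\mathcal X:\tilde c_k(x)\preceq b^{(k)}\}$ and $\eta_k=16/(\sigma n_k)$.
   - Set $a_k=\frac1{n_{k-1}}\sum_{t\in I_{k-1}}z_t$ and $z\leftarrow\mathcal P_{\mathcal X_k}(a_k)$.
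   - **For** $t\in I_k$:
     - Set $z_t=z$. Play $x_t=z_t$ if at least one unit of every resource remains, and $x_t=0$ otherwise. Observe $c_t$.
     - Draw $s_t\in[0,1]$ with density $\rho\,\mathrm e^{\rho(s-1)}/\alpha$.
     - Set $g_t=\frac\alpha\rho\nabla f_t(s_tz_t)+\nabla\theta_t(z_t)$ and $z\leftarrow\mathcal P_{\mathcal X_k}(z_t+\eta_kg_t)$.

By Observation 1 the algorithm is budget-feasible. Hence $b^{(k)}\succeq0$ and $0\in\mathcal X_k$. Also $\|g_t\|\le2$, because $\alpha\le\rho$.

**Observation 2** (1) We have $K\lesssim\log T$ and $\sum_k\sqrt{n_k}\lesssim\sqrt T$. Also $n_k\le t_k$ for $k\ge2$.

(2) For $k<K$, we have $n_k\le r_{k+1}$ and $n_k/3\le n_{k+1}\le2n_k$.

(3) We have $\sum_{j<k}\sqrt{n_j}/r_{j+1}\lesssim r_k^{-1/2}\le n_k^{-1/2}$.

Indeed, after epoch 1 the lengths double as long as $t_k\le\lfloor r_k/2\rfloor$, and in this phase $r_{k+1}\ge T/3$. Afterwards $r_{k+1}=\lceil r_k/2\rceil\le2r_k/3$ until $r_K=1$. Parts (1) and (3) follow by summing geometric series, and part (2) follows from the formula for $n_k$.

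## 5 Performance Analysis

The first lemma is the boosting inequality of Ref. [3] with a strongly concave term added. Define

$$G_t(x)=\int_0^1\mathrm e^{\rho(s-1)}\nabla f_t(sx)\,\mathrm ds+\nabla\theta_t(x),$$

$$\varphi_t(y)=\inf_{x\in\mathcal X}\Big\{U_t(x)+\langle G_t(x),y-x\rangle-\frac\sigma2\|y-x\|^2\Big\}.$$

Given the past, $g_t$ has mean $G_t(z_t)$.

**Lemma 1** The function $\varphi_t$ is $\sigma$-strongly concave and $3$-Lipschitz on $\mathcal X$, and $\alpha f_t+\theta_t\le\varphi_t\le U_t$.

**Proof** For $y,z\in\mathcal X$, monotonicity and weak DR-submodularity give

$$\rho\big(f_t(y)-f_t(z)\big)\le\rho\big(f_t(y\vee z)-f_t(z)\big)\le\langle\nabla f_t(z),y\vee z-z\rangle\le\langle\nabla f_t(z),y\rangle.$$

Put $z=sx$, multiply by $\mathrm e^{\rho(s-1)}$ and integrate. With $Y=\rho\int_0^1\mathrm e^{\rho(s-1)}f_t(sx)\,\mathrm ds$, we get

$$\alpha f_t(y)-Y\le\int_0^1\mathrm e^{\rho(s-1)}\langle\nabla f_t(sx),y\rangle\,\mathrm ds.$$

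Integration by parts gives

$$\int_0^1\mathrm e^{\rho(s-1)}\langle\nabla f_t(sx),x\rangle\,\mathrm ds=f_t(x)-\mathrm e^{-\rho}f_t(0)-Y\le f_t(x)-Y.$$

Subtracting, and adding the inequality for $\theta_t$, proves $\alpha f_t+\theta_t\le\varphi_t$. Taking $x=y$ gives $\varphi_t\le U_t$. Every function in the infimum is $\sigma$-strongly concave and $3$-Lipschitz in $y$, so $\varphi_t$ is too. □

**Lemma 2** Fix $y\in\mathcal X$ and $\kappa>0$. Let $\Delta=\frac1N\sum_{t\le N}c_t-c$ and

$$\Xi=\sup_{x\in\mathcal X}\big\{\|\Delta(x)-\Delta(y)\|_\infty-\kappa\|x-y\|^2\big\}.$$

Then $\Xi\ge0$ and $\mathbb E\,\Xi\lesssim\nu/(\kappa N)$.

**Proof** Taking $x=y$ gives $\Xi\ge0$. For the upper bound it suffices to treat one resource and then sum over resources. For linear costs, $\Delta$ is a vector with $\mathbb E\|\Delta\|^2\le1/N$, and $\Xi\le\|\Delta\|^2/(4\kappa)$.

In general, Hoeffding's inequality shows that $\Delta(x)-\Delta(x')$ has sub-Gaussian norm $\lesssim\|x-x'\|/\sqrt N$. Let $Z(r)$ be the supremum of $|\Delta(x)-\Delta(y)|$ over $x\in\mathcal X$ with $\|x-y\|\le r$. Dudley's inequality [19, Theorem 8.1.6] gives $Z(r)\lesssim r(\sqrt n+u)/\sqrt N$ with probability at least $1-2\mathrm e^{-u^2}$. Hence $\mathbb EZ(r)^4\lesssim r^4\varepsilon^4$, where $\varepsilon=\sqrt{n/N}$.

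Put $R_j=2^j\varepsilon/\kappa$. Splitting $\mathcal X$ into shells around $y$ gives

$$\Xi\le Z(R_0)+\sum_{j\ge1}\big[Z(R_j)-\kappa R_{j-1}^2\big]_+.$$

Since $[Z-a]_+\le Z^4/a^3$, we obtain $\mathbb E\,\Xi\lesssim\sum_{j\ge0}4^{-j}\varepsilon^2/\kappa$. □

From now on fix $\beta\in(0,1]$, a lower bound on the budget rates, and set $\Lambda=10/\beta$. Let $F_k=\frac1{n_k}\sum_{t\in I_k}\varphi_t$. For $p\in\mathbb R^m$ and $y\in\mathcal X$, define

$$H_k(p,y)=\max_{u\in\mathcal X}\big\{F_k(u)-\sigma\|u-y\|^2-\Lambda\,\pi(c(u)-p)\big\}.\tag{2}$$

This is the value of epoch $k$ at budget rate $p$, localized around $y$. As a function of $p$, it is concave, nondecreasing and $\Lambda$-Lipschitz in $\|\cdot\|_\infty$. The next lemma reduces the online problem to mean-zero perturbations of $b$.

**Lemma 3** Let $b\succeq\beta\mathbf 1$ and fix $y\in\mathcal X$. There are mean-zero random vectors $\zeta_1,\dots,\zeta_K\in\mathbb R^m$, with every coordinate of $\zeta_k$ having $L^4$ norm $\lesssim n_k^{-1/2}$, such that Algorithm 1 satisfies

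$$\sum_{k=1}^Kn_k\,\mathbb EH_k(b-\zeta_k,y)-\mathbb E\sum_{t=1}^TU_t(x_t)\lesssim\frac{\nu\log T}{\sigma\beta^2}.\tag{3}$$

**Proof** Set $\kappa=\sigma\beta/500$ and $S_k=\sum_{t\in I_k}\|z_t-y\|^2$. For $k\ge2$, let $\Delta_k=\tilde c_k-c$, and let $\Xi_k$ be the corresponding variable of Lemma 2. Since $n_k\le t_k$, we have $n_k\mathbb E\,\Xi_k\lesssim\nu/\kappa$.

**Step 1: Split the change in the budget rate into noise and bias.** For $2\le j<K$ and $t\in I_j$, we have $c_t(x_t)\preceq c_t(z_t)$ and $\tilde c_j(z_t)\preceq b^{(j)}$. Therefore

$$r_{j+1}b^{(j+1)}=r_jb^{(j)}-\sum_{t\in I_j}c_t(x_t)\succeq r_{j+1}b^{(j)}-\sum_{t\in I_j}(c_t-\tilde c_j)(z_t).$$

By the definition of $\Xi_j$,

$$(c_t-\tilde c_j)(z_t)\preceq(c_t-c)(z_t)-\Delta_j(y)+\big(\kappa\|z_t-y\|^2+\Xi_j\big)\mathbf 1.$$

Since $b^{(2)}\succeq b$, it follows that for $k\ge2$,

$$b^{(k)}\succeq b-M_k-d_k\mathbf 1,\tag{4}$$

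where

$$M_k=\sum_{j=2}^{k-1}\frac1{r_{j+1}}\sum_{t\in I_j}\big((c_t-c)(z_t)-\Delta_j(y)\big),\qquad d_k=\sum_{j=2}^{k-1}\frac{\kappa S_j+n_j\Xi_j}{r_{j+1}}.$$

Set $\zeta_1=0$ and $\zeta_k=M_k+\Delta_k(y)$ for $k\ge2$. These vectors have mean zero, because $y$ is deterministic and $z_t$ is independent of $c_t$.

By the Azuma–Hoeffding inequality, every coordinate of $\sum_{t\in I_j}(c_t-c)(z_t)$ and of $n_j\Delta_j(y)$ has $L^4$ norm $\lesssim\sqrt{n_j}$. By Observation 2 (3), the coordinates of $M_k$ and $\zeta_k$ then have $L^4$ norm $\lesssim n_k^{-1/2}$.

For the bias, the identity $\sum_{k>j}n_k=r_{j+1}$ gives

$$\sum_{k\ge2}n_k(d_k+\Xi_k)\le\kappa\sum_{k\ge2}S_k+2\sum_{k\ge2}n_k\Xi_k.\tag{5}$$

**Step 2: Bound the loss from running out of budget.** Let $\chi_k$ be the indicator that some coordinate of $b^{(k)}$ is below $\beta/2$. By Formula (4),

$$\chi_k\le16\|M_k\|^2/\beta^2+4d_k/\beta.\tag{6}$$

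Suppose $x_t\ne z_t$ for some $t\in I_k$ with $k<K$. Then some coordinate of $r_{k+1}b^{(k+1)}$ is below $1$. Hence $\chi_{k+1}=1$ or $r_{k+1}<2/\beta$. By Observation 2 (2), the epochs with $k=K$ or $r_{k+1}<2/\beta$ contain at most $4/\beta$ rounds in total. Each affected round loses at most $2$, and $n_k\le3n_{k+1}$. Thus

$$\sum_t\big(U_t(z_t)-U_t(x_t)\big)\le\frac8\beta+6\sum_{k\ge2}n_k\chi_k.\tag{7}$$

**Step 3: Analyze one epoch.** Let $k\ge2$, and let $u\in\mathcal X_k$ be determined by the first $t_k$ rounds. Nonexpansiveness of projection gives the usual gradient ascent bound

$$\sum_{t\in I_k}\langle g_t,u-z_t\rangle\le\frac{\|a_k-u\|^2}{2\eta_k}+2\eta_kn_k=\frac{\sigma n_k}{32}\|a_k-u\|^2+\frac{32}\sigma.$$

By the definition of $\varphi_t$,

$$U_t(z_t)\ge\varphi_t(u)-\langle G_t(z_t),u-z_t\rangle+\frac\sigma2\|z_t-u\|^2.$$

We also have

$$\|z_t-u\|^2\ge\tfrac12\|z_t-y\|^2-\|u-y\|^2,\qquad n_k\|a_k-u\|^2\le4S_{k-1}+2n_k\|u-y\|^2.$$

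The second inequality uses Jensen's inequality and $n_k\le2n_{k-1}$. Put $Q_k(u)=F_k(u)-\frac{9\sigma}{16}\|u-y\|^2$. Combining these estimates gives

$$\mathbb E\sum_{t\in I_k}U_t(z_t)\ge\mathbb E\Big[n_kQ_k(u)+\frac\sigma4S_k-\frac\sigma8S_{k-1}\Big]-\frac{32}\sigma.\tag{8}$$

We now choose $u$. Let $u^\circ$ be the maximizer in Formula (2) for $p=b-\zeta_k$. It is determined by the first $t_k$ rounds. By Formula (4), its estimated excess cost $v=\pi(\tilde c_k(u^\circ)-b^{(k)})$ satisfies

$$v\le\pi\big(c(u^\circ)-b+\zeta_k\big)+d_k+\Xi_k+\kappa\|u^\circ-y\|^2.$$

If $\chi_k=1$, take $u=0$. Otherwise take $u=\frac{\beta}{\beta+2v}u^\circ$. In the latter case $u\in\mathcal X_k$ by Observation 1, and $\|u-u^\circ\|\le2v/\beta$.

The function $Q_k$ is $5$-Lipschitz, and $\Lambda\kappa\le7\sigma/16$. So in both cases

$$Q_k(u)\ge Q_k(u^\circ)-\Lambda v-5\chi_k\ge H_k(b-\zeta_k,y)-\Lambda(d_k+\Xi_k)-5\chi_k.\tag{9}$$

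**Step 4: Cancel the bias.** In epoch 1 we have $U_1(0)\ge H_1(b,y)-3$ and $S_1\le1$. Sum Formulas (8) and (9) over $k\ge2$, and use Formulas (6) and (7). The left side of Formula (3) is then at most

$$4+\frac8\beta+\frac{32K}\sigma+\frac{176}{\beta^2}\sum_{k\ge2}n_k\mathbb E\|M_k\|^2+\mathbb E\Big[\frac{54}\beta\sum_{k\ge2}n_k(d_k+\Xi_k)-\frac\sigma8\sum_{k\ge2}S_k\Big].$$

Since $54\kappa/\beta\le\sigma/8$, Formula (5) bounds the last expectation by

$$\frac{108}\beta\sum_{k\ge2}n_k\mathbb E\,\Xi_k\lesssim\frac{\nu K}{\sigma\beta^2}.$$

Finally, $n_k\mathbb E\|M_k\|^2\lesssim m\le\nu$ and $K\lesssim\log T$. □

We next choose the point $y$. Let $F=\frac1T\sum_t\varphi_t$. For $b\in\mathbb R^m$, let $y(b)$ be the unique maximizer in

$$V(b)=\max_{u\in\mathcal X}\{F(u)-\Lambda\,\pi(c(u)-b)\}.$$

Define

$$J_{k,i}(b,\tau)=2H_k(b,y(b))-H_k(b+\tau\mathbf 1_i,y(b))-H_k(b-\tau\mathbf 1_i,y(b)).$$

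By Formula (1), $0\le J_{k,i}(b,\tau)\le\Lambda\tau$. The integral bound in Formula (1) does not apply directly, because $y(b)$ moves with $b$. The next lemma shows that it still holds up to a constant.

**Lemma 4** For all $k$, $i$ and $\tau>0$, and all fixed values of the other coordinates of $b$,

$$\int_{\mathbb R}J_{k,i}(b,\tau)\,\mathrm db_i\le12\Lambda\tau^2.$$

**Proof** Write $s=b_i$ and suppress the other coordinates. Let $J(s)=J_{k,i}(b,\tau)$ and $h(s,z)=H_k(b,z)$, and let $u(s,z)$ be the maximizer in Formula (2).

**Step 1: The maximizers move slowly on average.** The objective defining $V$ stays jointly concave in $(u,s)$ after adding $\frac\sigma2\|u\|^2$. Put $D(s)=\|y(s+\tau)-y(s)\|$. Evaluating the objective at the midpoint of the two maximizers gives

$$\frac\sigma4D(s)^2\le\delta_{\tau/2}V(s+\tau/2).$$

In particular, $y(\cdot)$ is continuous. By Formula (1),

$$\sigma\int_{\mathbb R}D(s)^2\,\mathrm ds\le\Lambda\tau^2.\tag{10}$$

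Abbreviate $y=y(s)$, $y'=y(s+\tau)$, $u=u(s,y)$ and $u'=u(s+\tau,y')$. The midpoint argument also applies to $h(\cdot,y')$, with modulus $3\sigma$. Together with the last inequality of Formula (1), it gives

$$\frac{3\sigma}4\|u'-u(s,y')\|^2\le J(s+\tau).$$

The map $z\mapsto u(s,z)$ is a proximal map, so it is nonexpansive. Hence

$$\|u'-u\|\le\sqrt{4J(s+\tau)/(3\sigma)}+D(s).\tag{11}$$

**Step 2: The second differences nearly telescope.** Let $P(s)=h(s+\tau,y(s))-h(s,y(s))$, which lies in $[0,\Lambda\tau]$. Then

$$J(s+\tau)=P(s)-P(s+\tau)+\big[h(s+\tau,y')-h(s+\tau,y)\big]+\big[h(s,y)-h(s,y')\big].$$

Use $u'$ as a candidate in $h(s+\tau,y)$ and $u$ as a candidate in $h(s,y')$. The two brackets then sum to at most

$$\sigma\big(\|u'-y\|^2-\|u'-y'\|^2+\|u-y'\|^2-\|u-y\|^2\big)=2\sigma\langle u'-u,y'-y\rangle.$$

By Formula (11) and the arithmetic–geometric mean inequality, this is at most $\frac12J(s+\tau)+\frac{14}3\sigma D(s)^2$. Therefore

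$$J(s+\tau)\le2\big(P(s)-P(s+\tau)\big)+\tfrac{28}3\sigma D(s)^2.$$

The integral of $P(s)-P(s+\tau)$ over any bounded interval is at most $\Lambda\tau^2$. Formula (10) completes the proof. □

**Theorem 1** Under Assumption 1, Algorithm 1 is budget-feasible, and the following bounds hold for every $\beta\in(0,1]$.

(1) For every $b\succeq\beta\mathbf 1$,

$$\mathcal R_T(b)\lesssim\frac{\nu\log T}{\sigma\beta^2}+\frac{m^2\sqrt T}\beta.$$

(2) Fix the utilities and the cost distribution. Draw the coordinates of $b$ independently, each from a density on $[\beta,\infty)$ bounded by $1/w$. Then

$$\mathbb E_b\big[\mathcal R_T(b)\big]_+\lesssim\Big(\frac\nu{\sigma\beta^2}+\frac{m^3}{\beta w}\Big)\log T.$$

**Proof** Apply Lemma 3 with $y=y(b)$. Taking $u=y$ in Formula (2) gives $\sum_kn_kH_k(b,y)\ge TV(b)$. By Lemma 1, $TV(b)$ is at least the benchmark in Definition 1. It remains to bound the gaps $H_k(b,y)-\mathbb EH_k(b-\zeta_k,y)$.

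Let $q$ be a supergradient of $H_k(\cdot,y)$ at $b$, and put

$$\ell(\zeta)=H_k(b,y)-\langle q,\zeta\rangle-H_k(b-\zeta,y).$$

This function is convex and nonnegative. Since $\mathbb E\zeta_k=0$, the gap equals $\mathbb E\ell(\zeta_k)$. On the $\ell_1$ ball of radius $\tau$, the function $\ell$ is largest at some vertex $\pm\tau\mathbf 1_i$. Moreover, $\ell(\tau\mathbf 1_i)+\ell(-\tau\mathbf 1_i)=J_{k,i}(b,\tau)$. Thus $\ell\le\sum_iJ_{k,i}(b,\tau)$ on that ball.

By Lemma 3, $\|\zeta_k\|_1$ has $L^4$ norm at most $\varepsilon_k=Am/\sqrt{n_k}$, where $A$ is an absolute constant. So $\Pr(\|\zeta_k\|_1>2^{j-1}\varepsilon_k)\le16^{1-j}$ for every $b\succeq\beta\mathbf 1$. Consequently,

$$\mathcal R_T(b)\lesssim\frac{\nu\log T}{\sigma\beta^2}+\sum_{k=1}^K\sum_{i=1}^m\sum_{j\ge0}16^{-j}\,n_k\,J_{k,i}(b,2^j\varepsilon_k).\tag{12}$$

The bound $J_{k,i}(b,\tau)\le\Lambda\tau$ and Observation 2 (1) give part (1).

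For part (2), the right side of Formula (12) is nonnegative, so it also bounds $[\mathcal R_T(b)]_+$. Conditioning on the other coordinates of $b$ and applying Lemma 4 gives

$$n_k\,\mathbb E_bJ_{k,i}(b,2^j\varepsilon_k)\lesssim4^jm^2\Lambda/w.$$

Summing over $j$, $i$ and $k$ proves the claim. □

In Theorem 1 the difficult budgets may depend on the utilities. For smooth utilities on a polytope they can be located in advance.

Let $\mathcal X$ be a polytope and let the costs be linear. Consider the polyhedron $\mathcal Q=\{(x,p):x\in\mathcal X,\ c(x)\preceq p\}$. Let $\Sigma\subset\mathbb R^m$ be the union of the projections, onto the $p$ coordinates, of its faces of dimension less than $m$. This is a closed null set that depends only on $\mathcal X$ and $c$. For $m=1$, it is the finite set of mean costs of the vertices of $\mathcal X$.

**Theorem 2** In addition to Assumption 1, suppose that $\mathcal X$ is a polytope, the costs are linear, and every $\alpha f_t+\theta_t$ has an $L$-Lipschitz gradient. If $b\succeq\beta\mathbf 1$ has distance $\gamma>0$ from $\Sigma$, then Algorithm 1 satisfies

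$$\mathcal R_T(b)\lesssim m\Big(\frac1{\sigma\beta^2}+\frac{L+1}{\gamma^2}\Big)\log T.$$

Here the utilities may be chosen with knowledge of $b$.

**Proof** Let $\mathcal Y=\{x\in\mathcal X:c(x)\preceq b\}$. We claim that each $y\in\mathcal Y$ admits a linear map $E$ with

$$(y+Es,\ b+s)\in\mathcal Q\qquad\text{whenever }\|s\|\le\gamma.\tag{13}$$

By taking convex combinations, it suffices to treat a vertex $y$ of $\mathcal Y$. Let $\mathcal G$ be the face of $\mathcal Q$ that contains $(y,b)$ in its relative interior. The projection onto $p$ is injective on the affine hull of $\mathcal G$, since otherwise $y$ would be interior to a segment of $\mathcal Y$. As $b\notin\Sigma$, the face $\mathcal G$ has dimension exactly $m$. The boundary of its projection lies in $\Sigma$, so the projection contains the ball of radius $\gamma$ around $b$. Its affine inverse gives Formula (13). The diameter bound implies $\|E\|\le1/\gamma$.

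Now let $y$ attain the benchmark. Let $W_k\le F_k$ be the average of $\alpha f_t+\theta_t$ over $I_k$, and put $l_k(s)=W_k(y)+\langle\nabla W_k(y),Es\rangle$.

For $\|s\|\le\gamma$, the candidate $u=y+Es$ in Formula (2) gives

$$H_k(b+s,y)\ge l_k(s)-(L+1)\|s\|^2/\gamma^2.$$

For $\|s\|>\gamma$, the candidate $u=y$ gives

$$H_k(b+s,y)\ge W_k(y)-\Lambda\|s\|\ge l_k(s)-\big(\Lambda/\gamma+2/\gamma^2\big)\|s\|^2.$$

Put $s=-\zeta_k$. We have $\mathbb El_k(-\zeta_k)=W_k(y)$, $n_k\mathbb E\|\zeta_k\|^2\lesssim m$ and $\Lambda/\gamma\lesssim\beta^{-2}+\gamma^{-2}$. Lemma 3 now gives the result. □

We turn to lower bounds. They all use $f_t=0$ and one linear cost, which we identify with a vector. The next lemma is a form of the classical degeneracy argument [16].

**Lemma 5** Let $\theta_t=\theta$ for all $t$, and let $y\in\mathcal X$ satisfy $\langle c,y\rangle=b$. Suppose that, for some $q\ge\lambda>0$ and $\varepsilon\ge0$,

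$$\theta(y)-\theta(x)\ge q\langle c,y-x\rangle+\lambda\|x-y\|-\varepsilon,\qquad\forall x\in\mathcal X.$$

Then every budget-feasible algorithm satisfies

$$\mathcal R_T(b)\ge\lambda\,\mathbb E\Big[\sum_t\langle c-c_t,y\rangle\Big]_+-\varepsilon T.$$

**Proof** The unspent budget $Z=B-\sum_t\langle c_t,x_t\rangle$ is nonnegative, and $\mathbb EZ=\mathbb E\sum_t\langle c,y-x_t\rangle$. Hence

$$\mathcal R_T(b)\ge\lambda\,\mathbb E\Big[Z+\sum_t\|x_t-y\|\Big]-\varepsilon T.$$

The quantity in brackets is nonnegative. Since $\|c_t\|\le1$, it is also at least $\sum_t\langle c-c_t,y\rangle$. □

**Theorem 3** The following statements hold for randomized algorithms, on instances that satisfy Assumption 1 with $\sigma\ge1/4$.

(1) For every algorithm and every distribution of $b$, some instance has $\mathbb E_b\mathcal R_T(b)=\Omega(\log T)$.

(2) For every integer $1\le N\le\sqrt T$, there is an instance on which every budget-feasible algorithm has $\mathcal R_T(b)\ge\sqrt T/(96N)$ for at least an $N/(12\sqrt T)$ fraction of $b\in[1/4,1/2]$.

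(3) Let $v$ be a vertex of a polytope $\mathcal X$, and suppose that $\langle c_1,v\rangle$ has positive variance. There is a quadratic utility for which every budget-feasible algorithm has $\mathcal R_T(\langle c,v\rangle)=\Omega(\sqrt T)$. The implied constant depends on $\mathcal X$, $v$ and the cost distribution.

(4) There are one monotone quadratic utility and two cost distributions such that, at $b=1/2$, every algorithm has $\max\{\mathcal R_T,\mathcal C_T\}=\Omega(\sqrt{T/\log T})$ under one of the two distributions. This includes algorithms that overspend.

**Proof** (1) We use the standard Bayesian argument. Take $\mathcal X=[0,1]$, zero costs and $\theta_t(x)=-(x-\xi_t)^2/2$. Here $p$ is uniform on $[0,1]$ and, given $p$, the $\xi_t$ are independent Bernoulli$(p)$ variables.

The expected posterior variance of $p$ before round $t$ is $1/(6(t+1))$. Comparing with $y=p$ gives expected regret at least

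$$\frac12\sum_t\mathbb E(x_t-p)^2\ge\sum_t\frac1{12(t+1)}$$

for every $b$. Some fixed sequence $(\xi_t)$ therefore attains this bound on average over $b$.

(2) Take $\mathcal X=[0,1]$, Bernoulli$(1/2)$ costs $c_t$ and $\lambda=1/(4N)$. Let

$$\theta(x)=\frac{3x}4-\frac{x^2}8-\lambda\sum_{j=1}^N|x-v_j|,\qquad v_j=\frac12+\frac{2j-1}{4N}.$$

Put $\tau=1/(48\sqrt T)$, and suppose that $y=2b$ is within $\tau$ of some $v_j$. The function $\theta(x)+\lambda|x-v_j|$ is concave, with slopes at least $1/4$ on $[0,1]$. Its supergradient inequality at $y$ gives the hypothesis of Lemma 5 with $q\ge1/2$ and $\varepsilon=2\lambda\tau$.

Khintchine's inequality and $y\ge1/2$ give $\mathbb E[\sum_t(1/2-c_t)y]_+\ge\sqrt T/12$. Thus $\mathcal R_T(b)\ge\lambda\sqrt T/24$. The $N$ intervals of such $y$ are disjoint and fill a fraction $4N\tau$ of $[1/2,1]$.

(3) Choose a unit vector $a$ in the interior of the normal cone at $v$. Then, for some $\lambda_0\in(0,1]$, we have $\langle a,v-x\rangle\ge\lambda_0\|x-v\|$ on $\mathcal X$. Take

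$$\theta(x)=\tfrac13\langle c+a,x\rangle-\tfrac16\|x-v\|^2.$$

Lemma 5 applies with $y=v$, $q=1/3$, $\lambda=\lambda_0/3$ and $\varepsilon=0$. The central limit theorem gives the claim.

(4) Take $\mathcal X=[0,1]$ and $\theta(x)=x-x^2/4$. The costs are Bernoulli$(1/2)$ under $\mathbb P_0$ and Bernoulli$(1/2+\epsilon)$ under $\mathbb P_1$, where $\epsilon=1/(10\sqrt{T\ln T})$. Put $Z=1-\frac1T\sum_tx_t\in[0,1]$. The regret under $\mathbb P_0$ and the violation under $\mathbb P_1$ satisfy

$$\mathcal R_T^{(0)}\ge\tfrac T2\,\mathbb E_0Z,\qquad\mathcal C_T^{(1)}\ge T(\epsilon-\mathbb E_1Z).$$

Under $\mathbb P_1$, the log-likelihood ratio $\ln(\mathrm d\mathbb P_1/\mathrm d\mathbb P_0)$ has mean at most $4\epsilon^2T\le1/2$. It is a sum of $T$ independent terms, each with range at most $5\epsilon$. By Hoeffding's inequality, it exceeds $1$ with probability at most $T^{-2}$. Hence $\mathbb E_1Z\le\mathrm e\,\mathbb E_0Z+T^{-2}$, and

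$$2\mathrm e\,\mathcal R_T^{(0)}+\mathcal C_T^{(1)}\ge\frac1{10}\sqrt{\frac T{\ln T}}-\frac1T.\qquad\square$$

## 6 Conclusion

For weakly DR-submodular plus strongly concave utilities fixed in advance, an unknown stochastic constraint preserves logarithmic expected regret at typical budgets, even when overspending is forbidden. Regret $R$ can be forced on a fraction of order $1/R$ of the budgets, for $1\le R\lesssim\sqrt T$, and Algorithm 1 suffers it on a fraction $O((\log T)/R)$. The logarithmic gap between these two fractions remains open, as does the optimal dependence on $m$ and $\beta$.
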